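# A Short Convergence Proof for Credit-Assignment CMAC in Cyclic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Lee, Cao, and Wang stated that the credit-assignment cerebellar model articulation controller (CA-CMAC) converges in cyclic learning from noisy samples. This paper gives a short, self-contained proof. The credit matrix is fixed, and the training equations are solvable. The noises are independent, with zero mean and a common finite variance. The learning rates are prescribed in (0, 2), with a divergent sum and a convergent sum of squares. Under these assumptions, one exact identity, used twice, gives convergence both in mean square and with probability one. No expansion of the cycle matrix, contraction estimate, recursion lemma, or martingale convergence theorem is needed. The noiseless theorem follows from the same calculation. A separate supplement treats rates chosen from past observations.

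**Key words:** cerebellar model articulation controller; credit assignment; cyclic learning; successive over-relaxation; stochastic approximation

## Introduction

A controller that learns from measurements must average out their noise while each new correction disturbs the earlier ones. The cerebellar model articulation controller (CMAC) of Albus [1] is a basic model of this situation. Wong and Sideris [2] related its cyclic training to Gauss–Seidel iteration. Yao and Zhang [3] treated general learning rates and noisy samples, and He et al. [4] removed a positive definiteness assumption from the convergence analysis. Su et al. [5] introduced credit assignment. For the resulting CA-CMAC, Zhang et al. [6] gave a noiseless convergence theorem and, as their main result, a noisy one.

The noisy proof in Ref. [6] multiplies the update matrices of a cycle and expands the product in the learning rate. It then squares the expansion and bounds the terms, using a theorem on successive over-relaxation (SOR) and a lemma on numerical recursions. It ends with the mean-square limit, which does not by itself imply the asserted convergence with probability one. One of its eigenvalue inequalities can also fail (see Section 3).

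Stochastic approximation offers a more economical route, going back to Gladyshev [7] and Robbins and Siegmund [8]; Vidyasagar [9] gives a recent account. One proves a drift inequality, bounds its second-order terms, and invokes the almost-supermartingale convergence theorem. A further argument gives the mean-square limit. Ram et al. [10] followed this route for cyclic methods with bounded subgradients. Xu and Yin [11] summed descent inequalities for block stochastic gradients. Haque and Maguluri [12] treated noisy cyclic coordinate descent through a general theorem on Markovian noise.

The proof in this paper needs no drift inequality and no general convergence theorem. Each residual is kept at the moment when its sample is presented, so the energy balance has no remainder to estimate. The expected energy plus the energy that the noise will add later is then monotone. It therefore suffices to make this quantity small along a subsequence.

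The individual ingredients are known. The energy method for SOR is classical; see Ostrowski [13]. Its one-step form with noise appears in Marshall and Mickelin [14, Section 2.2] for randomized Kaczmarz iteration, where it is converted into a contraction bound. Summing the squared partial gradients within cycles occurs in Ref. [11]. Compensating for summable noise terms is the device of Refs. [7, 8], and the stopping argument is Ville's [15]. The contribution here is to combine them so that the other steps disappear. Theorems 2 and 3 below carry the same numbers as their counterparts in Ref. [6].

## 1 Credit-Assignment CMAC Algorithm

Consider $n$ samples and $N$ memory cells. Sample $i$ has a desired output $Y_i$ and a nonzero association vector $\boldsymbol A_i\in\{0,1\}^N$. With weights $\boldsymbol W$, the network returns $\boldsymbol A_i^{\mathrm T}\boldsymbol W$ on this sample. The credit matrix is $\boldsymbol F=\operatorname{diag}(1/f(1),\dots,1/f(N))$, where $f(j)>0$ is the activation count assigned to cell $j$. As in the convergence analysis of Ref. [6], $\boldsymbol F$ is fixed. Conventional CMAC is the case $\boldsymbol F=\boldsymbol I$.

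In cycle $t=0,1,\dots$, the samples are presented in the order $1,\dots,n$. Presenting sample $i$ performs the update

$$
\boldsymbol W\leftarrow \boldsymbol W+\frac{\beta_t}{g_i}\left(Y_i+\eta_{t,i}-\boldsymbol A_i^{\mathrm T}\boldsymbol W\right)\boldsymbol F\boldsymbol A_i \tag{1}
$$

where $\beta_t$ is the learning rate, $\eta_{t,i}$ is the noise, and $g_i=\boldsymbol A_i^{\mathrm T}\boldsymbol F\boldsymbol A_i>0$.

Put $\boldsymbol A=[\boldsymbol A_1,\dots,\boldsymbol A_n]$ and $\boldsymbol Y=(Y_1,\dots,Y_n)^{\mathrm T}$. The credit correlation matrix $\boldsymbol D=(d_{ij})=\boldsymbol A^{\mathrm T}\boldsymbol F\boldsymbol A$ is the Gram matrix of the vectors $\boldsymbol F^{1/2}\boldsymbol A_i$. It is therefore symmetric and positive semidefinite, with $d_{ii}=g_i$.

Starting from zero, the weights keep the form $\boldsymbol W=\boldsymbol F\boldsymbol A\Delta$, and the vector of outputs is $\boldsymbol D\Delta$. Equation (1) changes only the $i$-th coordinate of $\Delta$:

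$$
\Delta_i^{(t+1)}=\Delta_i^{(t)}+\beta_t(r_{t,i}+\eta_{t,i})/g_i \tag{2}
$$

where

$$
r_{t,i}=Y_i-\sum_{j<i}d_{ij}\Delta_j^{(t+1)}-\sum_{j\ge i}d_{ij}\Delta_j^{(t)} \tag{3}
$$

is the residual of sample $i$ just before its presentation. This is the recursion in Eq. (12) of Ref. [6]. Any deterministic initial vector $\Delta^{(0)}$ is allowed below.

## 2 The Convergence Property of CA-CMAC

Assume throughout that $\boldsymbol D\Delta^*=\boldsymbol Y$ has a solution. This includes the case $\Delta^*=\boldsymbol D^{-1}\boldsymbol Y$ of Ref. [6]. Put $\boldsymbol W^*=\boldsymbol F\boldsymbol A\Delta^*$ and define the energy

$$
\begin{aligned}
V&=(\Delta-\Delta^*)^{\mathrm T}\boldsymbol D(\Delta-\Delta^*)\\
&=(\boldsymbol W-\boldsymbol W^*)^{\mathrm T}\boldsymbol F^{-1}(\boldsymbol W-\boldsymbol W^*)\\
&=(\boldsymbol Y-\boldsymbol D\Delta)^{\mathrm T}\boldsymbol D^{+}(\boldsymbol Y-\boldsymbol D\Delta)
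\end{aligned}\tag{4}
$$

where $\boldsymbol D^+$ is the pseudoinverse, so that $\boldsymbol D\boldsymbol D^+\boldsymbol D=\boldsymbol D$.

By the second form, the squared errors of the weights and outputs are at most a constant times $V$. By the first, the same holds for $\|\Delta-\Delta^*\|^2$ when $\boldsymbol D$ is invertible. By the third, $V\le\|\boldsymbol D^+\|\,\|\boldsymbol Y-\boldsymbol D\Delta\|^2$.

Write $V_t$ for the energy at the start of cycle $t$, and let $R_t=\sum_i r_{t,i}^2/g_i$.

**Theorem 1** The following identities hold for arbitrary rates and noises.

a) Presenting sample $i$ in cycle $t$ changes the energy by

$$
\frac{-\beta_t(2-\beta_t)r_{t,i}^2-2\beta_t(1-\beta_t)r_{t,i}\eta_{t,i}+\beta_t^2\eta_{t,i}^2}{g_i} \tag{5}
$$

b) The output errors at the start of the cycle are

$$
(\boldsymbol Y-\boldsymbol D\Delta^{(t)})_i=r_{t,i}+\beta_t\sum_{j<i}\frac{d_{ij}}{g_j}(r_{t,j}+\eta_{t,j}) \tag{6}
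$$

**Proof** Just before the presentation, the $i$-th entry of $\boldsymbol D(\Delta-\Delta^*)$ is $-r_{t,i}$. Adding $h$ to $\Delta_i$ therefore changes $V$ by $-2hr_{t,i}+g_ih^2$. Taking $h=\beta_t(r_{t,i}+\eta_{t,i})/g_i$ gives a). Substituting Eq. (2) into Eq. (3) gives b). ∎

### 2.1 Learning convergence without noises

**Theorem 2** Suppose that the training equations are solvable, the samples are noiseless, and $\beta_t=\beta$ is constant. If $0<\beta<2$, then the outputs converge to $\boldsymbol Y$, and $\Delta^{(t)}\to\boldsymbol D^{-1}\boldsymbol Y$ when $\boldsymbol D$ is invertible. For any other $\beta$, the outputs do not converge to $\boldsymbol Y$ unless they equal $\boldsymbol Y$ initially.

**Proof** Summing Formula (5) over a cycle gives $V_{t+1}=V_t-\beta(2-\beta)R_t$. If $0<\beta<2$, then $\sum_tR_t<\infty$ because $V_t\ge0$. Hence $r_{t,i}\to0$, and Eq. (6) gives $\boldsymbol D\Delta^{(t)}\to\boldsymbol Y$. For any other $\beta$ we have $V_t\ge V_0$, and $V_0>0$ unless $\boldsymbol D\Delta^{(0)}=\boldsymbol Y$. ∎

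For $\beta\ne0$, convergence to a vector that is not a solution is also impossible. Indeed, convergence of $\Delta^{(t)}$ forces $r_{t,i}\to0$ by Eq. (2), and Eq. (6) applies again.

### 2.2 Learning convergence with noises

**Theorem 3** Suppose that the training equations are solvable and that the $\eta_{t,i}$ are independent, with mean zero and variance $\sigma^2<\infty$. Let the learning rates be numbers satisfying

$$
0<\beta_t<2,\qquad \sum_t\beta_t=\infty,\qquad \sum_t\beta_t^2<\infty \tag{7}
$$

Then $E(V_t)\to0$, and $V_t\to0$ with probability one. Consequently, the weights converge to $\boldsymbol W^*$ in mean square and with probability one. If $\boldsymbol D$ is invertible, then

$$
\lim_{t\to\infty}E\|\Delta^{(t)}-\boldsymbol D^{-1}\boldsymbol Y\|^2=0,\qquad
P\left(\Delta^{(t)}\to\boldsymbol D^{-1}\boldsymbol Y\right)=1 .
$$

The rates need not be monotone, and the noises need not be identically distributed. For the proof, set

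$$
Z_t=V_t+c\sum_{s\ge t}\beta_s^2,\qquad c=\sigma^2\sum_{i=1}^n\frac1{g_i}.
$$

**Lemma 1** Under the assumptions of Theorem 3, every event $B$ determined by the noises before cycle $t$ satisfies

$$
E\left[1_B(Z_{t+1}-Z_t)\right]=-\beta_t(2-\beta_t)E\left[1_BR_t\right]\le0 \tag{8}
$$

**Proof** Each iterate is an affine function of finitely many noises, so all the expectations are finite. Multiply Formula (5) by $1_B$, take expectations, and sum over $i$. The noise $\eta_{t,i}$ is independent of $(1_B,r_{t,i})$. Thus the middle terms vanish, and the last terms add up to $c\beta_t^2P(B)$. This cancels the decrease of the tail sum in $Z_t$. ∎

**Proof of Theorem 3**

*Mean square.* Take $B$ to be the whole space in Eq. (8). Then $E(Z_t)$ is nonincreasing, and

$$
\sum_t\beta_t(2-\beta_t)E(R_t)\le Z_0 .
$$

Since $\sum_t\beta_t(2-\beta_t)=\infty$, we have $E(R_t)\to0$ along a subsequence. As $\beta_t\to0$, the right side of Eq. (6) tends to zero in mean square along this subsequence. By Eq. (4), $E(V_t)$, and hence $E(Z_t)$, tends to zero along it too. Monotonicity now gives $E(V_t)\le E(Z_t)\to0$ along the whole sequence.

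*Probability one.* Fix $\varepsilon>0$ and $m$. Let $\tau$ be the first $t\ge m$ with $Z_t>\varepsilon$, or $\infty$ if there is none. Take $B=\{\tau>t\}$ in Eq. (8) and sum over $m\le t<T$. The sum telescopes, and since $Z_t\ge0$,

$$
\varepsilon P(\tau\le T)\le E\left(Z_{\min(\tau,T)}\right)\le E(Z_m).
$$

Letting $T\to\infty$ gives $P(\limsup_tZ_t>\varepsilon)\le E(Z_m)/\varepsilon$. The right side tends to zero as $m\to\infty$. Since $\varepsilon$ is arbitrary, $V_t\le Z_t\to0$ with probability one. ∎

### 2.3 Learning convergence with rates chosen from observations

The proof of the main theorem is complete. Like the proof in Ref. [6], it treats the rates as numbers. A "dynamically" decreasing rate could also mean one that reacts to earlier errors, and this supplement covers that reading.

It uses one textbook fact [16, Section 12.1]: if $M_t$ are martingale differences with $\sum_tE(M_t^2)<\infty$, then $\sum_tM_t$ converges with probability one and in $L^2$.

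**Theorem 4** Keep the assumptions of Theorem 3 on the training equations and the noises. Let $\beta_t$ be determined by the noises before cycle $t$, with $\beta_t\le b$ for a constant $b<2$. If Formula (7) holds with probability one, then $V_t\to0$ with probability one. If also $E\sum_t\beta_t^2<\infty$, then $E(V_t)\to0$.

For nonincreasing rates one can take $b=\beta_0$. Example 2 shows that the additional condition for mean-square convergence cannot simply be omitted.

**Proof** First consider any rates in $[0,b]$ that are determined by the past and satisfy $E\sum_t\beta_t^2<\infty$. The iterates are square integrable by induction. Sum each of the three terms of Formula (5) over $i$ to write

$$
V_{t+1}-V_t=-S_t+M_t+Q_t,
$$

where $S_t=\beta_t(2-\beta_t)R_t$ and $Q_t=\beta_t^2\sum_i\eta_{t,i}^2/g_i$ are nonnegative. The summands of $M_t$ are martingale differences. Since $V_t\ge0$,

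$$
E\sum_tQ_t=cE\sum_t\beta_t^2<\infty,\qquad E\sum_tS_t\le V_0+E\sum_tQ_t<\infty .
$$

Orthogonality of the summands gives

$$
E(M_t^2)\le4\sigma^2\sum_i\frac{E(\beta_t^2r_{t,i}^2)}{g_i^2}\le\frac{4\sigma^2b}{(2-b)\min_ig_i}E(S_t).
$$

Thus all three series converge with probability one and in $L^1$, and so does $V_t$.

Equations (4) and (6) give $V_t\le C(R_t+Q_t)$ for a constant $C$. Hence, with probability one,

$$
\sum_t\beta_tV_t\le C\sum_t\left(\frac{S_t}{2-b}+bQ_t\right)<\infty .
$$

The limit of $V_t$ is therefore zero almost everywhere on the event $\{\sum_t\beta_t=\infty\}$. This proves both claims when $E\sum_t\beta_t^2<\infty$.

In general, apply this argument to the rates $\beta_t1\{\sum_{s\le t}\beta_s^2\le k\}$ for $k=1,2,\dots$. Their squares sum to at most $k$, and the run is unchanged on the event $\{\sum_t\beta_t^2\le k\}$. The union of these events has probability one. ∎

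## 3 Examples

**Example 1**

This example shows the role of the energy (4). Let $\boldsymbol G=\operatorname{diag}(g_1,\dots,g_n)$. Formula (24) of Ref. [6] works in the Euclidean norm, treats $\boldsymbol G^{-1}\boldsymbol D$ as symmetric, and uses

$$
\boldsymbol x^{\mathrm T}\boldsymbol G^{-1}\boldsymbol D\boldsymbol x\ge\lambda_{\min}(\boldsymbol G^{-1}\boldsymbol D)\|\boldsymbol x\|^2 .
$$

Let three samples activate the cells $\{1,2\}$, $\{2,3\}$, and $\{3,4\}$, with counts $f=(1,2,2,1)$. Then

$$
\boldsymbol D=\begin{bmatrix}3/2&1/2&0\\1/2&1&1/2\\0&1/2&3/2\end{bmatrix},\qquad
\boldsymbol G^{-1}\boldsymbol D=\begin{bmatrix}1&1/3&0\\1/2&1&1/2\\0&1/3&1\end{bmatrix}.
$$

The second matrix has eigenvalues $1$ and $1\pm1/\sqrt3$. For $\boldsymbol x=(2,-3,2)^{\mathrm T}$, the left side of the inequality is $7$, while the right side is $17(1-1/\sqrt3)>7$. The inequality therefore fails. Theorem 3 covers this example, because Formula (5) needs only the symmetry of $\boldsymbol D$.

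**Example 2**

This example shows that, for rates chosen from observations, Formula (7) does not imply mean-square convergence even when the rates are nonincreasing. Take $n=1$, $\boldsymbol D=1$, $\boldsymbol Y=0$, and standard normal noises, so that

$$
\Delta^{(t+1)}=(1-\beta_t)\Delta^{(t)}+\beta_t\eta_t .
$$

Let $K=1+\lfloor|\eta_0|\rfloor$ and $p_k=P(K=k)>0$ for $k\ge1$. Let $\tau$ be the first $t\ge1$ with $\eta_{t-1}^2\ge1/p_K$; it is finite with probability one. Choose integers $T_k\ge k$ with $P(\tau\le T_k\mid K=k)\ge1/2$. Set $\beta_t=1$ for $t<\tau$, and $\beta_t=1/(t+T_K+1)$ for $t\ge\tau$. These rates are determined by the past, are nonincreasing, and satisfy Formula (7) with probability one.

The event $\{K=k,\ \tau\le T_k\}$ has probability at least $p_k/2$. On it, the conditional mean of $\Delta^{(T_k)}$ given the first $\tau$ cycles is

$$
\eta_{\tau-1}\prod_{t=\tau}^{T_k-1}\frac{t+T_k}{t+T_k+1}=\eta_{\tau-1}\frac{\tau+T_k}{2T_k},
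$$

whose square is at least $1/(4p_k)$. Jensen's inequality gives $E(V_{T_k})\ge1/8$ for every $k$, so $E(V_t)$ does not tend to zero.

## 4 Conclusions

With a fixed credit matrix, solvable training equations, independent centered noises of common finite variance, and prescribed rates satisfying Formula (7), cyclic CA-CMAC converges in mean square and with probability one. The whole proof consists of Theorem 1, Lemma 1, and two choices of the event in Eq. (8). It establishes both assertions of the main theorem of Ref. [6], and it also gives convergence of the weights when $\boldsymbol D$ is singular. Credit matrices that change during training and inconsistent training equations are not treated.
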